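# Guaranteed, globally efficient, and $p$-robust a posteriori estimates for the contact problem between two membranes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the contact between two membranes over a polygon, approximated by finite elements of degree $p\ge1$ and inexact solvers. Dabaghi, Martin, and Vohralík obtained a guaranteed error bound for this problem, but their efficiency result omits the contact term and, for $p\ge2$, the nonconformity terms. We construct a guaranteed bound on the combined displacement and multiplier error that is globally efficient in all its terms, up to elementwise data oscillation. This holds at every solver iterate, with a constant that depends only on mesh shape regularity. The estimator comes from quadratic programs on vertex patches, coupled through one scalar per vertex. The patch spaces are refined until a computable criterion holds, which takes finitely many steps if the error is nonzero. For $p\ge2$, counterexamples show that some nonlocal coupling is unavoidable and that no fixed reconstruction space suffices.

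**Keywords:** variational inequality, contact problem, inexact solver, a posteriori error estimate, equilibrated flux, polynomial-degree robustness

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon. Given constants $\mu_1,\mu_2,g>0$ and loads $f_1,f_2\in L^2(\Omega)$, we seek displacements $u_1,u_2$ and a contact force $\lambda$ with

$$
\begin{aligned}
&-\mu_1\Delta u_1-\lambda=f_1,\qquad -\mu_2\Delta u_2+\lambda=f_2&&\text{in }\Omega,\\
&u_1-u_2\ge0,\quad \lambda\ge0,\quad (u_1-u_2)\lambda=0&&\text{in }\Omega,\\
&u_1=g,\quad u_2=0&&\text{on }\partial\Omega .
\end{aligned}\tag{1}
$$

Finite elements turn (1) into an algebraic complementarity problem, which is commonly solved by an inexact semismooth Newton method. The iterates may violate all three contact conditions. For $p\ge2$, so may the converged solution.

Dabaghi, Martin, and Vohralík [10, Theorem 5.1] bound the error of every iterate by a computable quantity. Their converse estimate [10, Theorem 7.2] compares part of this quantity with the displacement and multiplier errors. It leaves out the contact estimator and, for $p\ge2$, the three nonconformity estimators. It also assumes local stopping criteria for the solvers, with sufficiently small parameters. The feasible potential needed in the upper bound is constructed there for $p=1$ only.

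The contact term is a recurring difficulty. For exactly computed lowest-order solutions, efficiency is studied by Veeser [17], Braess, Hoppe, and Schöberl [6], Ben Belgacem *et al.* [4], and Zou *et al.* [19]. For $hp$ estimators, see Bürg and Schröder [8]. Führer [12] leaves the efficiency of the corresponding term open for a least-squares method. For arbitrary approximations of inequalities of the second kind, the lower bound of Banz, Schönauer, and Schröder [1] contains a term of reduced order. The duality identities of Repin and Valdman [16], Bartels and Kaltenbach [2], and Gazca-Orozco [13] are exact, but their error measure itself contains complementarity pairings and the error of the dual field.

The aim of this work is to obtain, for the combined error $E$ defined in (5) below,

$$
E\le\eta\le C\,(E+\eta_{\rm osc}).\tag{2}
$$

Here $\eta$ is computable, $\eta_{\rm osc}$ is the elementwise data oscillation of [10], and $C$ depends only on minimal angles. Thus $C$ is independent of $h$, $p$, $\mu_1$, $\mu_2$, the contact set, and the iterate. We know of no earlier estimate with these properties.

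The upper bound in (2) holds for all admissible reconstructions. The lower bound is global and requires the explicit criterion (16). This criterion concerns the reconstructions only and places no condition on the Newton or linear solver. The refinement of the patch spaces needed to meet it depends on the data, so we also prove a version with prescribed refinement and a best-approximation remainder.

Several tools are borrowed. The upper bound is a hypercircle argument as in [6, 16]. We use the $p$-robust equilibration of [7, 11], localization by hat functions [9], and a splitting and gluing pair as in the fictitious space method [15]. Localized obstacle problems appear in [19], and the regularized gap functions of [18] motivated our auxiliary problem. The new step is to reconstruct the potential and the multiplier so that the first-order part of the contact term cancels exactly, see (18).

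Section 2 fixes the setting and Section 3 defines the reconstructions. Section 4 proves the upper bound, Section 5 gives the algorithm, and Section 6 proves efficiency. Section 7 contains the counterexamples, one of which shows that the estimator of [10] is not efficient for $p\ge2$.

## 2 Model problem and its approximations

### 2.1 Continuous problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, taken over the domain of the arguments unless a subscript is given. The $H^{-1}$ norm is dual to $\|\nabla\cdot\|$. Let $\boldsymbol V:=[H_0^1(\Omega)]^2$, $H^1_g(\Omega):=g+H^1_0(\Omega)$, $[\boldsymbol v]:=v_1-v_2$, and

$$
\mathcal A(\boldsymbol u,\boldsymbol v):=\sum_{\alpha=1}^2\mu_\alpha(\nabla u_\alpha,\nabla v_\alpha),\qquad l(\boldsymbol v):=\sum_{\alpha=1}^2(f_\alpha,v_\alpha),\qquad |||\boldsymbol v|||^2:=\mathcal A(\boldsymbol v,\boldsymbol v).
$$

Let $\mathcal K_g:=\{\boldsymbol v\in H^1_g(\Omega)\times H^1_0(\Omega):[\boldsymbol v]\ge0\}$. By [3, Proposition 1], there are unique $\boldsymbol u\in\mathcal K_g$ and $0\le\lambda\in L^2(\Omega)$ such that

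$$
\mathcal A(\boldsymbol u,\boldsymbol v)-(\lambda,[\boldsymbol v])=l(\boldsymbol v)\quad\forall\boldsymbol v\in\boldsymbol V,\qquad \lambda[\boldsymbol u]=0\ \text{ a.e.}\tag{3}
$$

Set $\mu:=(\mu_1^{-1}+\mu_2^{-1})^{-1}$ and $Lz:=(\mu z/\mu_1,-\mu z/\mu_2)$. Then

$$
[Lz]=z,\qquad \mathcal A(Lz,\boldsymbol v)=\mu(\nabla z,\nabla[\boldsymbol v]),\qquad \mu\|\nabla[\boldsymbol v]\|^2\le|||\boldsymbol v|||^2 .\tag{4}
$$

Consequently,

$$
\|\chi\|_*:=\sup_{\boldsymbol v\in\boldsymbol V,\ |||\boldsymbol v|||=1}(\chi,[\boldsymbol v])=\mu^{-1/2}\|\chi\|_{H^{-1}(\Omega)} .
$$

This norm dominates the multiplier norm of [10].

### 2.2 Inexact finite element approximations

Let $\mathcal T_h$ be a conforming triangulation with maximal diameter $h$. Let $\mathbb P_p(\mathcal T_h)$ be the piecewise polynomials of degree at most $p$, and $\Pi_p$ the $L^2$ projection onto them. An *iterate* is any pair

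$$
\boldsymbol u_h\in[\mathbb P_p(\mathcal T_h)]^2\cap\big(H_g^1(\Omega)\times H^1_0(\Omega)\big),\qquad\lambda_h\in\mathbb P_p(\mathcal T_h).
$$

No equation or sign condition is assumed, so every pair $(\boldsymbol u_h^{k,i},\lambda_h^{k,i})$ of [10] is covered. We put $w:=[\boldsymbol u]$, $w_h:=[\boldsymbol u_h]$, and

$$
E^2:=|||\boldsymbol u-\boldsymbol u_h|||^2+\|\lambda-\lambda_h\|_*^2.\tag{5}
$$

The patches are taken from a conforming triangulation $\mathcal T_H$ that is refined by $\mathcal T_h$. The default is $\mathcal T_H=\mathcal T_h$. A coarser choice gives fewer coupled unknowns and larger patches. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the minimal angles of $\mathcal T_h$ and $\mathcal T_H$.

## 3 Flux, potential, and multiplier reconstructions

### 3.1 Flux reconstruction

Let $\omega$ be a Lipschitz polygon with a triangulation $\mathcal T$, and let $\Gamma$ be a possibly empty union of boundary edges. Let $H^1_\Gamma(\omega)$ be the functions in $H^1(\omega)$ that vanish on $\Gamma$, and set

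$$
\mathbf H_\Gamma(\omega):=\{\boldsymbol\tau\in\mathbf H({\rm div},\omega):(\nabla\cdot\boldsymbol\tau,v)=-(\boldsymbol\tau,\nabla v)\ \ \forall v\in H^1_\Gamma(\omega)\}.
$$

We denote the Raviart–Thomas spaces by $\mathbf{RT}_q$. The following result is due to Ern, Smears, and Vohralík [11] and builds on [7].

**Lemma 3.1.** *Let $q\ge0$, $F\in\mathbb P_q(\mathcal T)$, and $\boldsymbol\phi\in[\mathbb P_q(\mathcal T)]^2$, with $(F,1)=0$ if $\Gamma=\emptyset$. There is $\boldsymbol\tau\in\mathbf{RT}_{q+1}(\mathcal T)\cap\mathbf H_\Gamma(\omega)$ with $\nabla\cdot\boldsymbol\tau=F$ and*

$$
\|\boldsymbol\tau+\boldsymbol\phi\|\le C\sup\{(F,v)-(\boldsymbol\phi,\nabla v):v\in H^1_\Gamma(\omega),\ \|\nabla v\|=1\},
$$

*where $C$ depends only on the minimal angle of $\mathcal T$.*

Such a field is computed by one piecewise affine Poisson solve followed by patchwise equilibration.

We apply the lemma on $\mathcal T_h$ with $\Gamma=\partial\Omega$, $F=\Pi_pf_\alpha-(-1)^\alpha\lambda_h$, and $\boldsymbol\phi=\mu_\alpha\nabla u_{\alpha h}$, and call the result $\boldsymbol\sigma_\alpha$. As in [10], let

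$$
\eta_{\rm F}^2:=\sum_{K\in\mathcal T_h}\sum_{\alpha=1}^2\frac1{\mu_\alpha}\Big(\|\mu_\alpha\nabla u_{\alpha h}+\boldsymbol\sigma_\alpha\|_K+\frac{h_K}{\pi}\|f_\alpha-\Pi_pf_\alpha\|_K\Big)^2 .
$$

Define $\eta_{\rm osc}$ by the same formula with the first norm omitted.

**Lemma 3.2.** *The residual $R(\boldsymbol v):=l(\boldsymbol v)+(\lambda_h,[\boldsymbol v])-\mathcal A(\boldsymbol u_h,\boldsymbol v)$ satisfies*

$$
R(\boldsymbol v)\le\eta_{\rm F}|||\boldsymbol v|||\quad\forall\boldsymbol v\in\boldsymbol V,\qquad\text{and}\qquad \eta_{\rm F}\lesssim E+\eta_{\rm osc}.\tag{6}
$$

*Proof.* Green's formula gives

$$
R(\boldsymbol v)=\sum_\alpha\{(f_\alpha-\Pi_pf_\alpha,v_\alpha)-(\mu_\alpha\nabla u_{\alpha h}+\boldsymbol\sigma_\alpha,\nabla v_\alpha)\}.
$$

The first bound follows from the Poincaré inequality on triangles, with constant $h_K/\pi$. By (3),

$$
R(\boldsymbol v)=\mathcal A(\boldsymbol u-\boldsymbol u_h,\boldsymbol v)-(\lambda-\lambda_h,[\boldsymbol v])\le\sqrt2E\,|||\boldsymbol v|||.
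$$

Hence the supremum in Lemma 3.1 is at most $\mu_\alpha^{1/2}(\sqrt2E+\eta_{\rm osc})$. ∎

### 3.2 Splitting and gluing

For a vertex $a$ of $\mathcal T_H$, let $\psi_a$ be the hat function, $\omega_a$ its patch, and $M_a:=(\psi_a,1)$. Let $\Gamma_a$ be the union of the edges of $\mathcal T_H$ on $\partial\Omega$ that contain $a$, and let $V_a:=H^1_{\Gamma_a}(\omega_a)$. Put $\pi_av:=(v,\psi_a)/M_a$ at interior vertices and $\pi_av:=0$ at boundary vertices. We equip $V_a$ with the norm

$$
\|v\|_a^2:=\|\nabla v\|_{\omega_a}^2+(\pi_av)^2.
$$

The Poincaré and Friedrichs inequalities on patches give $\|v\|_{\omega_a}\lesssim{\rm diam}(\omega_a)\|v\|_a$. Therefore

$$
\psi_av\in H_0^1(\omega_a),\qquad\|\nabla(\psi_av)\|\lesssim\|v\|_a\qquad\forall v\in V_a.\tag{7}
$$

Let $X_H:=\mathbb P_1(\mathcal T_H)\cap H^1_0(\Omega)$ and $\mathbb X:=X_H\times\prod_aV_a$. For $x=(c,(\xi_a))\in\mathbb X$, set

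$$
x_a:=c(a)+\xi_a\in V_a,\qquad\|x\|^2:=\|\nabla c\|^2+\sum_a\|\xi_a\|_a^2 .
$$

Define $S:\mathbb X\to H^1_0(\Omega)$ and $D:H^1_0(\Omega)\to\mathbb X$ by

$$
Sx:=\sum_a\psi_ax_a,\qquad Dv:=\Big(\sum_a(\pi_av)\psi_a,\ (v|_{\omega_a}-\pi_av)_a\Big).
$$

Note that $(Dv)_a=v|_{\omega_a}$.

**Lemma 3.3.** *There is $C_0\lesssim1$ such that*

$$
\|\nabla Sx\|\le C_0\|x\|,\qquad\|Dv\|\le C_0\|\nabla v\|.\tag{8}
$$

*Proof.* We have $Sx=c+\sum_a\psi_a\xi_a$, and each triangle lies in three patches. So (7) gives the first bound. Next, $\|v-\pi_av\|_a=\|\nabla v\|_{\omega_a}$, and the first component of $Dv$ equals $v-\sum_a\psi_a(v-\pi_av)$. The second bound follows from (7) as well. ∎

### 3.3 Potential and multiplier reconstructions

**Definition 3.4.** An element $x\in\mathbb X$ is *admissible* if $v_a:=w_h+x_a\ge0$ on $\omega_a$ for all $a$. A family $y=(\boldsymbol\tau_a,m_a)_a$, with $\boldsymbol\tau_a\in\mathbf H_{\Gamma_a}(\omega_a)$ and $m_a\in\mathbb R$, is *admissible* if $m_a=0$ at boundary vertices and, for all $a$,

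$$
\lambda_a:=\psi_a\lambda_h+\delta_a\ge0,\qquad\text{where}\quad\delta_a:=\mu\Big(\nabla\cdot\boldsymbol\tau_a+\frac{m_a}{M_a}\psi_a\Big).\tag{9}
$$

Given $y$, let $\rho\in X_H$ solve $(\nabla\rho,\nabla q)=\sum_am_aq(a)$ for all $q\in X_H$. We identify

$$
x\ \text{ with }\ \big(\nabla c,(\nabla\xi_a,\pi_a\xi_a)_a\big),\qquad y\ \text{ with }\ \big(\nabla\rho,(-\boldsymbol\tau_a,m_a)_a\big)
$$

in the Hilbert space $[L^2(\Omega)]^2\times\prod_a([L^2(\omega_a)]^2\times\mathbb R)$, whose scalar product is written $\langle\cdot,\cdot\rangle$. This agrees with the norm of $\mathbb X$. Since $(\delta_a,v)=\mu\{-(\boldsymbol\tau_a,\nabla v)+m_a\pi_av\}$ for $v\in V_a$, we have

$$
\sum_a(\delta_a,x'_a)=\mu\langle x',y\rangle\qquad\forall x'\in\mathbb X.\tag{10}
$$

The *size* $\mathcal N$ and the *gap* $\mathcal G$ of an admissible pair are given by

$$
\mathcal N^2:=\mu\big(\|x\|^2+\|y\|^2\big),\qquad\mathcal G:=\mu\|x-y\|^2+2\sum_a(\lambda_a,v_a)\ge0.\tag{11}
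$$

Let $\boldsymbol\tau_0$ be the field of Lemma 3.1 on $\mathcal T_H$ for $\Gamma=\partial\Omega$, $F=\sum_am_a\psi_a/M_a$, and $\boldsymbol\phi=0$. Extending patch functions by zero, we define

$$
z:=Sx,\qquad\boldsymbol s_h:=\boldsymbol u_h+Lz,\qquad\tilde\lambda_h:=\sum_a\lambda_a,\qquad\boldsymbol\tau:=\boldsymbol\tau_0+\sum_a\boldsymbol\tau_a.\tag{12}
$$

Then $[\boldsymbol s_h]=\sum_a\psi_av_a\ge0$, so $\boldsymbol s_h\in\mathcal K_g$. Moreover, $\tilde\lambda_h\ge0$, $\boldsymbol\tau\in\mathbf H({\rm div},\Omega)$, and $\tilde\lambda_h-\lambda_h=\mu\nabla\cdot\boldsymbol\tau$.

## 4 A posteriori error estimate

**Theorem 4.1 (guaranteed upper bound).** *For any $p\ge1$, any iterate, and any admissible pair $(x,y)$, define*

$$
\eta_{\rm P}:=\mu^{1/2}\|\nabla z\|,\quad\eta_{\rm M}:=\mu^{1/2}\|\boldsymbol\tau\|,\quad\eta_{\rm D}:=\mu^{1/2}\|\nabla z+\boldsymbol\tau\|,\quad\eta_{\rm C}^2:=2(\tilde\lambda_h,[\boldsymbol s_h]).
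$$

*Then*

$$
E\le\eta:=\big(\eta_{\rm P}^2+\eta_{\rm M}^2\big)^{1/2}+\big((\eta_{\rm F}+\eta_{\rm D})^2+\eta_{\rm C}^2\big)^{1/2}.\tag{13}
$$

**Remark 4.2.** Each of the five squared estimators is a sum of nonnegative element contributions. The squared bound of [10] contains a multiple of $\|\max(\lambda_h,0)\|\,|||\boldsymbol s_h-\boldsymbol u_h|||$, which is of first order in the constraint violation. No such product appears in (13).

*Proof of Theorem 4.1.* Let $\boldsymbol r:=\boldsymbol u-\boldsymbol s_h$. Let $\boldsymbol d\in\boldsymbol V$ solve $\mathcal A(\boldsymbol d,\boldsymbol v)=(\lambda-\tilde\lambda_h,[\boldsymbol v])$ for all $\boldsymbol v\in\boldsymbol V$, so that $|||\boldsymbol d|||=\|\lambda-\tilde\lambda_h\|_*$. By (3), (4), and (12),

$$
\mathcal A(\boldsymbol r-\boldsymbol d,\boldsymbol v)=R(\boldsymbol v)-\mu(\nabla z+\boldsymbol\tau,\nabla[\boldsymbol v]).
$$

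Thus $|||\boldsymbol r-\boldsymbol d|||\le\eta_{\rm F}+\eta_{\rm D}$. The sign conditions and $\lambda w=0$ give

$$
\mathcal A(\boldsymbol r,\boldsymbol d)=(\lambda-\tilde\lambda_h,w-[\boldsymbol s_h])\le(\tilde\lambda_h,[\boldsymbol s_h]).
$$

Hence $|||\boldsymbol r|||^2+|||\boldsymbol d|||^2\le(\eta_{\rm F}+\eta_{\rm D})^2+\eta_{\rm C}^2$. Finally, $|||\boldsymbol s_h-\boldsymbol u_h|||=\eta_{\rm P}$ and $\|\tilde\lambda_h-\lambda_h\|_*\le\eta_{\rm M}$. The triangle inequality in the product norm yields (13). ∎

## 5 Adaptive computation of the reconstructions

We choose $(x,y)$ to make $\mathcal G$ small. Expanding (11) and using (10) gives

$$
\frac{\mathcal G}{2\mu}=\underbrace{\frac12\|x\|^2+\frac1\mu\sum_a(\psi_a\lambda_h,x_a)}_{=:J^+(x)}+\underbrace{\frac12\|y\|^2+\frac1\mu\sum_a(\lambda_a,w_h)}_{=:J^-(y)}.\tag{14}
$$

This identity does not use the admissibility of $x$.

### 5.1 Finite-dimensional patch problems

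Let $\mathcal T^n$ be obtained from $\mathcal T_h$ by $n$ uniform subdivisions of each triangle into four similar ones. Let $\mathcal B_q^n$ be the cone of functions in $\mathbb P_q(\mathcal T^n)$, on $\Omega$ or on a patch, whose Bernstein coefficients are nonnegative on every triangle. Such functions are nonnegative, and the converse holds for $q\le1$. We use the standard inclusions $\mathcal B_q^n\subset\mathcal B_{q+1}^n\cap\mathcal B_q^{n+1}$ and $\psi_a\mathcal B_q^n\subset\mathcal B_{q+1}^n$.

An admissible pair has *level $n$* if

$$
v_a\in\mathcal B_p^n,\qquad\boldsymbol\tau_a\in\mathbf{RT}_{p+2}(\mathcal T^n|_{\omega_a}),\qquad\lambda_a\in\mathcal B_{p+2}^n\qquad\forall a .
$$

These conditions define finite-dimensional polyhedra. They are nonempty, since one can take $v_a=g$ and, by Lemma 3.1, $\lambda_a=0$. Let $x^n$ and $y^n$ be the unique minimizers of $J^+$ and $J^-$ at level $n$, and let $\mathcal G_n$ be their gap.

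These two minimizations reduce to patch problems with one real parameter $t$, where $t=0$ at boundary vertices:

$$
\begin{aligned}
\varphi_a^+(t)&:=\min\Big\{\tfrac12\|\xi\|_a^2+\tfrac1\mu(\psi_a\lambda_h,t+\xi):\ \xi\in V_a,\ w_h+t+\xi\in\mathcal B_p^n\Big\},\\
\varphi_a^-(t)&:=\max\Big\{-\tfrac12\|\boldsymbol\tau_a\|^2-\tfrac12m_a^2-m_at-\tfrac1\mu(\lambda_a,w_h):\ (\boldsymbol\tau_a,m_a)\text{ of level }n\Big\}.
\end{aligned}
$$

For $\mathcal T_H=\mathcal T_h$, each has $O(4^np^2)$ unknowns.

**Lemma 5.1.** *At interior vertices, the functions $\varphi_a^\pm$ are convex with $1$-Lipschitz derivative. Let $c^\pm$ minimize*

$$
\Phi^\pm(c):=\tfrac12\|\nabla c\|^2+\sum_a\varphi_a^\pm(c(a))\qquad\text{over }X_H.\tag{15}
$$

*Then $x^n$ consists of $c^+$ and the patch minimizers at $t=c^+(a)$, and $y^n$ consists of the patch maximizers at $t=c^-(a)$.*

*Proof.* The function $\varphi_a^+$ is a partial minimum of a jointly convex function, hence convex. Using $t+\xi$ as the variable shows that $\varphi_a^+(t)-t^2/2$ is a minimum of affine functions, hence concave. This gives the regularity of $\varphi_a^+$. The claim on $x^n$ follows by minimizing $J^+$ first over the $\xi_a$.

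The map $t\mapsto\varphi_a^-(-t)$ is the convex conjugate of a $1$-strongly convex function of $m_a$. So $\varphi_a^-$ has the stated regularity, and its derivative is $-m_a$, evaluated at the maximizer. Every $y$ of level $n$ satisfies

$$
\Phi^-(c^-)\ge-J^-(y)+\tfrac12\|\nabla(c^--\rho)\|^2,
$$

with equality for the patch maximizers. For these, the Euler equation of (15) gives $\rho=c^-$. They therefore minimize $J^-$. ∎

In particular, the condition number of (15) in the norm $\|\nabla\cdot\|$ is bounded in terms of $\mathcal T_H$ alone, whatever $p$, $n$, and the data.

**Lemma 5.2.** *We have $\mathcal G_n\to0$ as $n\to\infty$.*

*Proof.* The levels are nested, so $J^+(x^n)$ and $J^-(y^n)$ are nonincreasing. Let $J^*$ be the minimum of $J^+$ over all admissible $x$.

Every $v\ge0$ with $v-g\in V_a$ is an $H^1$ limit of functions in $\mathcal B_1^n\cap(g+V_a)$. To see this, approximate $v$ by continuous piecewise affine functions in $g+V_a$ and take positive parts. These are Lipschitz and still converge to $v$, and the nodal interpolants of a Lipschitz function converge to it in $H^1$. Hence $J^+(x^n)\to J^*$.

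Now fix $k$. Let $\hat x^k=(\hat c,(\hat\xi_a))$ minimize $J^+$ over $\mathbb X$ under the finitely many affine constraints

$$
(w_h+x_a,1)_T\ge0\qquad\forall a,\quad\forall T\in\mathcal T^k\text{ in }\omega_a .
$$

The Lagrange multipliers define functions $\lambda_a\in\mathcal B_0^k$ with

$$
\mu\langle\hat x^k,x'\rangle=\sum_a(\lambda_a-\psi_a\lambda_h,x'_a)\quad\forall x'\in\mathbb X,\qquad\sum_a(\lambda_a,w_h+\hat x_a^k)=0.
$$

Testing with each $V_a$ shows that $\boldsymbol\tau_a:=-\nabla\hat\xi_a$ and $m_a:=\pi_a\hat\xi_a$ form an admissible family $\hat y$ with these $\lambda_a$. Testing with $X_H$ gives $\rho=\hat c$. Thus $\|\hat x^k-\hat y\|=0$, and (14) yields $J^-(\hat y)=-J^+(\hat x^k)$.

For $n\ge k$, apply Lemma 3.1 on $\mathcal T^n|_{\omega_a}$ with $F=\nabla\cdot\boldsymbol\tau_a$, which is piecewise of degree $p+1$, and with $-\boldsymbol\phi$ the elementwise mean of $\boldsymbol\tau_a$. The resulting fields converge to $\boldsymbol\tau_a$ in $L^2$ and leave $\lambda_a$ unchanged. So $\lim_nJ^-(y^n)\le-J^+(\hat x^k)$.

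Finally, $J^+(\hat x^k)\le J^*$, so the sequence $(\hat x^k)$ is bounded. Its weak limit points satisfy the constraints for every $k$ and are therefore admissible. Lower semicontinuity gives $J^+(\hat x^k)\to J^*$. Hence $\lim_nJ^-(y^n)\le-J^*$, and (14) concludes the proof. ∎

### 5.2 Stopping criterion and algorithm

We accept an admissible pair when

$$
\mathcal G\le\tfrac12\mathcal N^2+\eta_{\rm F}^2.\tag{16}
$$

**Algorithm 1.**

1. Given an iterate, compute $\eta_{\rm F}$ and set $n:=0$.
2. Compute $(x^n,y^n)$ as in Lemma 5.1.
3. If (16) holds, return $\eta$. Otherwise increase $n$ by one and go to step 2.

Theorem 4.1 and Theorem 6.3(i) below use only admissibility and (16). They therefore also allow inexact minimization and levels that vary from patch to patch.

## 6 Efficiency

We first bound the estimator by the size and gap of the pair, and then bound the size by the error.

### 6.1 Two estimates for admissible pairs

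**Lemma 6.1.** *Every admissible pair satisfies*

$$
\eta\lesssim\mathcal N+\eta_{\rm F}+\mathcal G^{1/2}.\tag{17}
$$

*Proof.* By (8), $\eta_{\rm P}\le C_0\mathcal N$. For $v\in H_0^1(\Omega)$,

$$
(\nabla\cdot\boldsymbol\tau_0,v)=\sum_am_a\pi_av=\Big(\nabla\rho,\nabla\sum_a(\pi_av)\psi_a\Big)\le C_0\|\nabla\rho\|\,\|\nabla v\|.
$$

Lemma 3.1 gives $\|\boldsymbol\tau_0\|\lesssim\|\nabla\rho\|$. By the finite overlap of the patches, $\eta_{\rm M}\lesssim\mathcal N$. Also $\eta_{\rm D}\le\eta_{\rm P}+\eta_{\rm M}$.

For the contact term, write $[\boldsymbol s_h]=v_a+(z-x_a)$ on $\omega_a$. The part that is linear in the corrections vanishes:

$$
\sum_a(\psi_a\lambda_h,z-x_a)=\Big(\lambda_h,\,z-\sum_a\psi_ax_a\Big)=0.\tag{18}
$$

Therefore, by (9) and (10),

$$
(\tilde\lambda_h,[\boldsymbol s_h])=\sum_a(\lambda_a,v_a)+\sum_a(\delta_a,z-x_a)=\sum_a(\lambda_a,v_a)+\mu\langle Dz-x,y\rangle .
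$$

Since $\|Dz\|\le C_0^2\|x\|$, we obtain $\eta_{\rm C}^2\le\mathcal G+(C_0^2+1)\mathcal N^2$. ∎

**Lemma 6.2.** *Every admissible pair satisfies*

$$
\mathcal N^2\le\mathcal G+2C_0\,\mathcal NE+E^2.\tag{19}
$$

*Proof.* Put $e:=w-w_h$ and $\delta:=\lambda-\lambda_h$. The functions $\lambda_a$, $v_a$, $\lambda$, $w$ are nonnegative and $\lambda w=0$. Hence

$$
(\delta_a-\psi_a\delta,\,x_a-e)=(\lambda_a-\psi_a\lambda,\,v_a-w)\le(\lambda_a,v_a).\tag{20}
$$

Summing over $a$ and using (10) with $x'=x$ and $x'=De$ gives

$$
\mu\langle x,y\rangle\le\sum_a(\lambda_a,v_a)+\mu\langle De,y\rangle+(\delta,Sx)-(\delta,e).
$$

By (4) and (8),

$$
\mu\langle De,y\rangle+(\delta,Sx)\le C_0\mu^{1/2}\big(\|y\|\,|||\boldsymbol u-\boldsymbol u_h|||+\|x\|\,\|\delta\|_*\big)\le C_0\mathcal NE .
$$

Moreover, $|(\delta,e)|\le E^2/2$. Insert these bounds into $\mathcal N^2=\mu\|x-y\|^2+2\mu\langle x,y\rangle$. ∎

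### 6.2 Efficiency of the full estimator

Define the constrained best-approximation error at level $n$, which does not depend on the iterate, by

$$
\mathcal E_n^2:=\inf\big\{\mu\|\nabla(w-v)\|^2+\|\lambda-\chi\|_*^2+(\chi,v):\ v\in\mathcal B_p^n\cap H^1_g(\Omega),\ \chi\in\mathcal B_p^n\big\}.
$$

The main result of the paper is the following.

**Theorem 6.3 ($p$-robust global efficiency).** *Let $p\ge1$ and let $(\boldsymbol u_h,\lambda_h)$ be any iterate.*

*(i) Every admissible pair that satisfies (16) gives*

$$
E\le\eta\lesssim E+\eta_{\rm osc}.
$$

*(ii) If $E>0$, Algorithm 1 stops after finitely many steps.*

*(iii) For every $n\ge0$, whether or not (16) holds, the pair $(x^n,y^n)$ gives*

$$
E\le\eta\lesssim E+\eta_{\rm osc}+\mathcal E_n .
$$

*Proof.* (i) By (16) and (19), $\frac12\mathcal N^2\le\eta_{\rm F}^2+2C_0\mathcal NE+E^2$. So $\mathcal N\lesssim E+\eta_{\rm F}$, and (16) gives the same bound for $\mathcal G^{1/2}$. Conclude by (17) and (6).

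(ii) If (16) fails at level $n$, then $\mathcal N^2<2\mathcal G_n$ and $\eta_{\rm F}^2<\mathcal G_n$. Then (13) and (17) give $E^2\lesssim\mathcal G_n$. By Lemma 5.2, this is impossible for large $n$.

(iii) By (6), (17), and (19), $\eta\lesssim E+\eta_{\rm osc}+\mathcal G_n^{1/2}$. It remains to show that $\mathcal G_n\lesssim E^2+\mathcal E_n^2$, which we do with a comparison pair.

Take $v$ and $\chi$ as in the definition of $\mathcal E_n$. Let $x:=D(v-w_h)$. Then $v_a=v|_{\omega_a}$ and $\|x\|\le C_0\|\nabla(v-w_h)\|$.

Let $\zeta:=(\chi-\lambda_h)/\mu$ and $m_a:=M_a\pi_a\zeta$. Take $\boldsymbol\tau_a$ from Lemma 3.1 on $\mathcal T^n|_{\omega_a}$, with $\Gamma=\Gamma_a$, $\boldsymbol\phi=0$, and $F=\psi_a(\zeta-\pi_a\zeta)$. This $F$ has zero mean at interior vertices. Then $\lambda_a=\psi_a\chi$, so $(x,y)$ has level $n$.

For $\xi\in V_a$ we have $(F,\xi)=(\zeta,\psi_a(\xi-\pi_a\xi))$. Together with (7) and $\|\nabla\psi_a\|\lesssim1$, this gives

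$$
\|\boldsymbol\tau_a\|+|m_a|\lesssim\|\zeta\|_{H^{-1}(\omega_a)}.
$$

Testing $\zeta$ with the sum of its local Riesz representers shows that $\sum_a\|\zeta\|^2_{H^{-1}(\omega_a)}\le3\|\zeta\|^2_{H^{-1}(\Omega)}$. Also $(\nabla\rho,\nabla q)=(\zeta,q)$ on $X_H$, so $\|\nabla\rho\|\le\|\zeta\|_{H^{-1}(\Omega)}$. Hence $\mu\|y\|^2\lesssim\|\chi-\lambda_h\|_*^2$. By minimality,

$$
\mathcal G_n\le\mu\|x-y\|^2+2(\chi,v)\lesssim\mu\|\nabla(v-w_h)\|^2+\|\chi-\lambda_h\|_*^2+(\chi,v).
$$

Use the triangle inequality and take the infimum over $v$ and $\chi$. ∎

**Remark 6.4 (local form).** Let $\mathcal N_a^2$ and $\mathcal G_a$ collect the terms of (11) that belong to the patch $\omega_a$. Writing $x_a-e=\xi_a-(e-c(a))$ in (20) and using (7), without summing, gives

$$
\mathcal N_a^2\lesssim\mathcal G_a+\mu\|\nabla e\|_{\omega_a}^2+\mu^{-1}\|\delta\|_{H^{-1}(\omega_a)}^2+\mu\big(\pi_ae-c(a)\big)^2 .
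$$

The patch corrections are thus controlled by the local error and local gap, up to one scalar per vertex.

### 6.3 The remainder for regular solutions

**Proposition 6.5.** *Let $h_n:=2^{-n}h$. If $w\in W^{2,\infty}(\Omega)$ and $\lambda\in L^\infty(\Omega)$, then $\mathcal E_n\le C_uh_n$.*

*Suppose in addition that $p\ge2$, that $\mathcal C:=\{w=0\}$ is nonempty, that $w\in H^3(\Omega\setminus\mathcal C)$ and $\lambda\in H^1({\rm int}\,\mathcal C)$, and that for some $\kappa>0$*

$$
w\ge\kappa\,{\rm dist}(\cdot,\mathcal C)^2,\qquad|\Omega\cap\{{\rm dist}(\cdot,\partial\mathcal C)<t\}|\le t/\kappa\quad\forall t>0 .
$$

*Then $\mathcal E_n\le C_uh_n^{3/2}$. The constant $C_u$ depends on the continuous problem and the minimal angle, but not on $h$, $p$, or $n$.*

*Proof.* Let $\chi$ be the elementwise mean of $\lambda$ on $\mathcal T^n$, so that $\|\lambda-\chi\|_{H^{-1}(\Omega)}\le h_n\|\lambda-\chi\|$. A triangle $T$ on which $\chi\ne0$ contains a point where $w=0$ and $\nabla w=0$. Hence $w=O(h_T^2)$ on $T$. The piecewise affine interpolant $v$ of $w$ then gives the first claim.

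For the second claim, start from the quadratic interpolant of $w$. Its vertex Bernstein coefficients are nonnegative. On an edge of $T$ with endpoints $b,b'$ and midpoint $\bar b$, the remaining coefficient is

$$
2w(\bar b)-\tfrac12\big(w(b)+w(b')\big)=w(\bar b)+O(h_T^2).
$$

Replace the negative coefficients by zero to obtain $v\in\mathcal B_2^n\cap H_g^1(\Omega)$. The changes have size $O(h_T^2)$. By the growth condition, they occur only in a strip of width $O(h_n)$ around $\partial\mathcal C$, which has area $O(h_n)$.

In this strip, $|\nabla(w-v)|^2$, $h_n^2|\lambda-\chi|^2$, and $\chi v$ are all $O(h_n^2)$. Outside it, $\chi v=0$, and the other two terms have integrals $O(h_n^4)$ by standard approximation estimates. ∎

Under the second set of assumptions, take $\mathcal T_H=\mathcal T_h$ and $n=\lceil\log_2p\rceil+k$ with $k\ge0$. The patch problems then have $O(4^kp^4)$ unknowns, independently of $h$, and $\mathcal E_n\le C_u2^{-3k/2}(h/p)^{3/2}$.

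## 7 Two counterexamples

Algorithm 1 couples the patches and refines them according to the data. We show that for $p\ge2$ neither feature can simply be dropped, even at the exact solution of the scheme of [10]. That scheme imposes $w_h\ge0$ at the Lagrange nodes and defines $\lambda_h$ as a representer of the discrete residual.

Fix $p\ge2$, $\Omega=(0,1)^2$, and $\mu_1=\mu_2=g=1$. Let $\mathcal T_h$ consist of squares of side $h\le1/24$, each cut along both diagonals. The loads will be piecewise constant, so $\eta_{\rm osc}=0$.

For an integer $r\ge1$, call an estimator $\hat\eta=(\sum_K\hat\eta_K^2)^{1/2}$ on this mesh *$r$-local* if each $\hat\eta_K$ depends only on $K$ and on the restrictions of $f_1,f_2,\boldsymbol u_h,\lambda_h$ to the $rh$-neighborhood of $K$.

**Theorem 7.1.** *In this setting, let $(\boldsymbol u_h,\lambda_h)$ be the exact discrete solution.*

*(i) If an $r$-local estimator satisfies $C_1^{-1}E\le\hat\eta\le C_2E$ for all piecewise constant loads, then*

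$$
C_1C_2\ge\frac{c_p}{rh\sqrt{\log(1/h)}},
$$

*where $c_p>0$ is independent of $r$ and $h$.*

*(ii) Fix $h$ and a finite-dimensional space $\boldsymbol W\subset[H^1(\Omega)\cap C(\overline\Omega)]^2$. There is a sequence of piecewise constant loads for which $E>0$ and*

$$
\inf_{\boldsymbol s\in\boldsymbol W\cap\mathcal K_g}|||\boldsymbol s-\boldsymbol u_h|||\,/\,E\to\infty .
$$

*In particular, the estimator of [10, Theorem 5.1] has an unbounded effectivity index, however its reconstructions are chosen.*

*Proof.* **A spline whose maximum is not at a node.** Let $Q:=[-\frac12,\frac12]^2$ and $Q':=\{|x_1|+|x_2|\le1\}$. The Zwart–Powell box spline $Z(x):=\frac12|(x+Q)\cap Q'|$ is $C^1$ and piecewise quadratic on the integer translates of $Q$ cut along both diagonals [5]. Its only maximizer is $0$, it equals $\frac12(1-|x|^2)$ on $Q$, and $\partial_1Z(-1,0)=\frac12$.

For small $t>0$, the function $Z+tZ(\cdot-(1,0))$ is strictly concave on $Q$, has all its maximizers near $0$, and has nonzero gradient at $0$. It therefore has a unique maximizer, which is not a Lagrange node. Fix such a $t$ and divide by the maximum to obtain $Y$, supported in $[-3,3]^2$. Choose $\varepsilon_0>0$ with $(1+\varepsilon_0)Y\le1$ at all nodes.

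**The data.** Let $I$ be a set of centers of mesh squares in $[\frac14,\frac34]^2$, at mutual distances at least $(2r+12)h$. For $0<\varepsilon\le\varepsilon_0$, put

$$
Y_I:=(1+\varepsilon)\sum_{b\in I}Y\Big(\frac{\cdot-b}h\Big),\qquad\boldsymbol u_h:=\big(1-\tfrac12Y_I,\ \tfrac12Y_I\big),\qquad f_\alpha:=-\Delta u_{\alpha h}.
$$

The loads are piecewise constant because $Y_I$ is a $C^1$ quadratic spline. The supports are disjoint, so $w_h=1-Y_I\ge0$ at all nodes. Thus $\boldsymbol u_h$, with $\lambda_h=0$, is the exact discrete solution.

Since $R=0$, the solution $\boldsymbol u$ is the energy projection of $\boldsymbol u_h$ onto $\mathcal K_g$, and $\|\lambda\|_*=|||\boldsymbol u-\boldsymbol u_h|||$. By (4) with $\mu=\frac12$, the error is

$$
E_I=\min\{\|\nabla z\|:z\in H^1_0(\Omega),\ z\ge Y_I-1\}.\tag{21}
$$

**Part (i).** Take $\varepsilon=\varepsilon_0$. In (21), one may use $\varepsilon_0$ times a fixed nonnegative cutoff equal to $1$ on $[\frac18,\frac78]^2$. So $E_I\le C$, uniformly in $I$ and $h$.

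For a single center $b$, every $z$ in (21) is at least $\varepsilon_0/2$ on a disc of radius $r_0h$, with $r_0$ independent of $h$. The capacity of this disc in the concentric disc of radius $2$ gives

$$
E_{\{b\}}^2\ge\frac{2\pi(\varepsilon_0/2)^2}{\log(2/(r_0h))}\ge\frac{c}{\log(1/h)}.
$$

For $I=\emptyset$ the error vanishes, so all $\hat\eta_K$ vanish. Each $rh$-neighborhood of a triangle meets at most one of the supports. Locality therefore gives $\hat\eta_I^2=\sum_{b\in I}\hat\eta_{\{b\}}^2$, and

$$
\frac{c\,\#I}{C_1^2\log(1/h)}\le\hat\eta_I^2\le C_2^2C^2 .
$$

Choose $I$ with $\#I\ge c'(rh)^{-2}$.

**Part (ii).** Take one center and let $\varepsilon\to0$. The set $\{Y_I>1\}$ lies in a disc of radius $r_\varepsilon\to0$ around the maximizer $\bar x$ of $Y_I$. Using $\varepsilon$ times a logarithmic cutoff in (21) gives

$$
0<E\le C\varepsilon/\sqrt{\log(1/r_\varepsilon)}=o(\varepsilon).
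$$

Any $\boldsymbol s\in\boldsymbol W\cap\mathcal K_g$ satisfies $[\boldsymbol s-\boldsymbol u_h]\ge\varepsilon$ at $\bar x$. The difference $\boldsymbol s-\boldsymbol u_h$ lies in a fixed finite-dimensional space of continuous functions in $\boldsymbol V$, so $|||\boldsymbol s-\boldsymbol u_h|||\ge c\varepsilon$.

When $\lambda_h=0$, the estimator of [10] is at least $|||\boldsymbol s-\boldsymbol u_h|||$ for some $\boldsymbol s\in[\mathbb P_p(\mathcal T_h)]^2\cap\mathcal K_g$. This proves the last claim. ∎

## 8 Conclusions

For every iterate and every degree, the estimator (13) is a guaranteed bound on the combined displacement and multiplier error. Under the computable criterion (16), it is equivalent to that error up to elementwise data oscillation, contact and nonconformity terms included, with a constant that depends only on shape regularity.

The estimator costs more than that of [10], because it needs the vertex problems (15) and a data-dependent refinement level. Theorem 7.1 shows that for $p\ge2$ neither a purely local estimator nor a fixed potential reconstruction space can give the same equivalence. We have not split the estimator into discretization, linearization, and algebraic parts, nor measured its effectivity numerically.

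## References

[1] L. Banz, M. Schönauer, and A. Schröder, *A posteriori error estimates for variational inequalities of the second kind in an abstract framework*, arXiv:2609.26001, 2026.

[2] S. Bartels and A. Kaltenbach, *Exact a posteriori error control for variational problems via convex duality and explicit flux reconstruction*, arXiv:2402.06429, 2024.

[3] F. Ben Belgacem, C. Bernardi, A. Blouza, and M. Vohralík, *On the unilateral contact between membranes. Part 1*, Math. Model. Nat. Phenom., 4 (2009), pp. 21–43.

[4] F. Ben Belgacem, C. Bernardi, A. Blouza, and M. Vohralík, *On the unilateral contact between membranes. Part 2*, IMA J. Numer. Anal., 32 (2012), pp. 1147–1172.

[5] C. de Boor, K. Höllig, and S. Riemenschneider, *Box Splines*, Springer, New York, 1993.

[6] D. Braess, R. H. W. Hoppe, and J. Schöberl, *A posteriori estimators for obstacle problems by the hypercircle method*, Comput. Vis. Sci., 11 (2008), pp. 351–362.

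[7] D. Braess, V. Pillwein, and J. Schöberl, *Equilibrated residual error estimates are p-robust*, Comput. Methods Appl. Mech. Engrg., 198 (2009), pp. 1189–1197.

[8] M. Bürg and A. Schröder, *A posteriori error control of hp-finite elements for variational inequalities of the first and second kind*, Comput. Math. Appl., 70 (2015), pp. 2783–2802.

[9] C. Carstensen and S. A. Funken, *Fully reliable localized error control in the FEM*, SIAM J. Sci. Comput., 21 (1999/00), pp. 1465–1484.

[10] J. Dabaghi, V. Martin, and M. Vohralík, *Adaptive inexact semismooth Newton methods for the contact problem between two membranes*, HAL preprint 01666845, version of October 19, 2018.

[11] A. Ern, I. Smears, and M. Vohralík, *Discrete p-robust H(div)-liftings and a posteriori estimates for elliptic problems with $H^{-1}$ source terms*, Calcolo, 54 (2017), pp. 1009–1025.

[12] T. Führer, *First-order least-squares method for the obstacle problem*, arXiv:1801.09622, 2018.

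[13] P. A. Gazca-Orozco, *Bregman divergences and error control via convex duality*, arXiv:2606.05088, 2026.

[14] Y. Li, *Locally computable error estimators for conforming approximations of interface problems cannot be robust*, arXiv:2609.27817, 2026. (An earlier impossibility result of the same type as Theorem 7.1(i), for linear interface problems.)

[15] S. V. Nepomnyaschikh, *Mesh theorems on traces, normalizations of function traces and their inversion*, Soviet J. Numer. Anal. Math. Modelling, 6 (1991), pp. 223–242.

[16] S. Repin and J. Valdman, *Error identities for variational problems with obstacles*, ZAMM Z. Angew. Math. Mech., 98 (2018), pp. 635–658.

[17] A. Veeser, *Efficient and reliable a posteriori error estimators for elliptic obstacle problems*, SIAM J. Numer. Anal., 39 (2001), pp. 146–167.

[18] N. Yamashita, K. Taji, and M. Fukushima, *Unconstrained optimization reformulations of variational inequality problems*, J. Optim. Theory Appl., 92 (1997), pp. 439–456.

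[19] Q. Zou, A. Veeser, R. Kornhuber, and C. Gräser, *Hierarchical error estimates for the energy functional in obstacle problems*, Numer. Math., 117 (2011), pp. 653–677.
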